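# The Complexity of Following a Homotopy Path: PSPACE-Completeness and Black-Box Lower Bounds

Claude

*Autonomous unpublished manuscript*

We study the cost of computing the endpoint of one prescribed regular path of a linear homotopy of complex polynomial systems. For quadratic systems and the total degree start system, this problem is PSPACE-complete under the promise that the path and its condition number are at most exponentially large. The same instances remain hard for all but an exponentially small fraction of the values of the random constant used in practice. In the black-box model, let $K$ be the classical bound on the number of steps of Newton or secant path-following. On suitable families, of dimension and degree at most $\log_2K$, every randomized algorithm needs $\Omega(K/\log^7K)$ evaluations. The results concern a prescribed path, not the problem of finding some zero.

*Key Words:* homotopy method; path-following; secant method; α-theory; black box; lower bound; PSPACE.

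*Contents.* 0. Introduction and main results. 1. Point estimates and basic lemmas. 2. Transfer theorem. 3. Clock theorem. 4. PSPACE theorem. 5. Black-box theorems. 6. Miscellaneous.

## 0. INTRODUCTION AND MAIN RESULTS

Let $f,g:\mathbb C^n\to\mathbb C^n$ be polynomial systems and let $\zeta_0$ be a known zero of $g$. The homotopy method looks for a zero of $f$ by following $\zeta_0$ through the family

$$h_t=(1-t)\,\theta\, g+t f,\qquad 0\le t\le1,\quad |\theta|=1. \tag{H}$$

The path from $\zeta_0$ is *regular* if there is a continuous curve $\zeta_t$, $t\in[0,1]$, with $h_t(\zeta_t)=0$ and $Dh_t(\zeta_t)$ invertible. The most familiar case is the *total degree homotopy*, where $g_j=x_j^{d_j}-1$ and $d_j=\deg f_j$. The constant $\theta$ is usually drawn at random to keep the path away from singular systems. This is the "gamma trick" [15].

The cost of following a regular path is measured by three quantities. All norms are Euclidean. With Smale's invariant

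$$\gamma(f,x)=\sup_{k\ge2}\left\|\frac{Df(x)^{-1}D^kf(x)}{k!}\right\|^{1/(k-1)},$$

they are

- $\gamma(h)=\max_t\gamma(h_t,\zeta_t)$,
- $C(h)=\max_t\|Dh_t(\zeta_t)^{-1}\|$,
- $L(h)=\max_t\|\dot h_t(\zeta_t)\|$, where the dot denotes $\partial/\partial t$.

We put $K(h)=\gamma(h)C(h)L(h)$. The upper bounds rest on the following result.

**N-γ-THEOREM** [3]. *If $\zeta$ is a nonsingular zero of $f$ and $\gamma(f,\zeta)\|x-\zeta\|\le(3-\sqrt7)/2$, then one Newton step from $x$ at least halves the distance to $\zeta$.*

Since $\|\dot\zeta_t\|\le C(h)L(h)$, a uniform subdivision of $[0,1]$ into $\lceil 4K(h)/(3-\sqrt7)\rceil$ intervals, with one Newton step on each, follows the path. Yakoubsohn [18, Theorems 0.6 and 0.7] obtained bounds of the same form for secant type steps, with a view to functions given by a black box. He takes for $L(h)$ the length of the curve $t\mapsto h_t$. Shub [14] replaced the maxima by an integral along the path.

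All these bounds are polynomial in a condition number, which can be exponential in the size of the input. Is this cost due to the methods, or to the problem? The lower bounds of Dedieu and Smale [6] concern Newton continuation only. High order predictors take much longer steps [16], and an arbitrary algorithm need not stay near the path. One could therefore hope to reach $\zeta_1$ at a cost polynomial in $\log K(h)$, at least for a random $\theta$.

Our first result excludes this, unless every problem solvable in polynomial space is easy. We give the unit circle its uniform probability measure.

**PSPACE THEOREM 0.1.** *Let $\mathcal L$ be a language in PSPACE. From a word $\alpha$ one can compute in polynomial time a square system $f$ of equations of degree two over $\mathbb Q(i)$, and an integer $B$ written in unary, with the following property. There is a subset $\Theta$ of the unit circle, containing $1$ and of measure at least $1-2^{-|\alpha|}$, such that for every $\theta\in\Theta$:*

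(1) *The path of the total degree homotopy from $(1,\dots,1)$ is regular, with $\|\zeta_t\|\le2^B$ and $C(h)\le2^B$.*

(2) *The first coordinate of $\zeta_1$ is within $1/10$ of $2$ if $\alpha\in\mathcal L$, and within $1/10$ of $1$ otherwise.*

*Given $f$ and $B$ in unary, with $\theta=1$ and the promise that (1) and one of the two alternatives in (2) hold, deciding which alternative holds is PSPACE-complete.*

The next two results need no hypothesis on complexity classes. A *black-box algorithm* receives $\zeta_0$ and $\theta$, and asks for the exact values $f(x),g(x)$ at points $x\in\mathbb C^n$ of its choice. It may be adaptive and randomized, and it may perform any measurable computation between two evaluations. It *follows the path* if, with probability at least $2/3$, it returns a point within $1/4$ of $\zeta_1$. We count evaluations in the worst case.

**BLACK-BOX THEOREM 0.2.** *There is $c>0$ such that, for every sufficiently large $K$, there is a family of homotopies (H) with $\theta=1$, with dimension and degrees at most $\log_2K$, and with regular paths satisfying $K(h)\le K$, on which:*

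(1) *Every black-box algorithm which follows the path makes at least $cK/\log^7K$ evaluations.*

(2) *Newton path-following does so with $O(K\log^2K)$ evaluations.*

Thus the linear dependence on $\gamma(h)C(h)L(h)$ is optimal among all algorithms, up to logarithmic factors. An exponential lower bound also holds for the total degree homotopy with the gamma trick.

**BLACK-BOX THEOREM 0.3.** *There is $c>0$ such that, for every sufficiently large $m$, there are a family of systems $f$ of degree at most $m$ in $5m+42$ variables and a set $\Theta$ of measure at least $1-2^{-m}$ with the following property. For every $\theta\in\Theta$, the total degree paths from $(1,\dots,1)$ are regular, and every black-box algorithm which follows them makes at least $c\,2^m/m$ evaluations.*

The closest earlier result is due to Goldberg, Papadimitriou and Savani [8]. They proved PSPACE-completeness for homotopy methods for real Brouwer fixed points and Nash equilibria. Their paths are piecewise linear and may turn back in $t$. In the same real setting, Hirsch, Papadimitriou and Vavasis [10] proved exponential black-box lower bounds. These constructions prescribe a map independently on many small cells, which cannot be done with a holomorphic map. Over $\mathbb C$, Scheiblechner [13] proved that connectedness of a variety is PSPACE-hard, a statement which does not concern regular paths. On the positive side, homotopy methods find a zero of a random system in polynomial average time [11], even from black-box access [4]. To our knowledge, no hardness result was known for following a regular path of (H).

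The proof of Theorem 0.1 has three parts. A reversible circuit is realized as the monodromy of a system of square roots, and repeated squaring makes the parameter turn exponentially many times (Section 4). This requires a variable which stays exponentially close to the unit circle, whereas $\theta$ is unknown. We therefore let the path itself measure $\theta$, each binary digit being given by the side on which it passes a branch point (Section 3). Finally, the total degree homotopy can reproduce the whole construction (Section 2).

## 1. POINT ESTIMATES AND BASIC LEMMAS

**LEMMA 1.1.** *Let $\Phi_t$ be a continuous family of square polynomial systems and $\xi_t$ a continuous curve, with $t$ in a compact interval. Let $M\ge1$. Suppose that, for every $t$,*

- *$\|D\Phi_t(\xi_t)^{-1}\|\le M$,*
- *$\|D^2\Phi_t\|\le M$ on the ball of radius $1$ about $\xi_t$,*
- *$\|\Phi_t(\xi_t)\|\le1/(4M^3)$.*

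*Then there is a continuous curve $\zeta_t$ with $\Phi_t(\zeta_t)=0$,*

$$\|\zeta_t-\xi_t\|\le2M\|\Phi_t(\xi_t)\|\quad\text{and}\quad\|D\Phi_t(\zeta_t)^{-1}\|\le2M.$$

*Proof.* On the closed ball of radius $1/(2M^2)$ about $\xi_t$, the map $x\mapsto x-D\Phi_t(\xi_t)^{-1}\Phi_t(x)$ has a derivative of norm at most $1/2$. It moves the center by at most half the radius. Its unique fixed point depends continuously on $t$ and satisfies both estimates. ∎

**LEMMA 1.2.** (1) *If $|\theta|=1$ and $\rho\ge0$, then $|1+\theta\rho|\ge\frac12|1+\theta|(1+\rho)$.*

(2) *For $s\notin[-2,2]$, the equation $y^2+sy+1=0$ has exactly one root $y(s)$ with $|y(s)|<1$. It is continuous in $s$ and vanishes at $\infty$. If $\operatorname{Im}s$ has sign $\beta=\pm1$, then $|y(s)-i\beta|\le|s|$.*

*Proof.* Part (1) follows from $|1+\theta\rho|^2=(1-\rho)^2+\rho|1+\theta|^2$ and $|1+\theta|\le2$.

In part (2) the two roots have product $1$, and they lie on the unit circle only when $s\in[-2,2]$. Since $\operatorname{Im}s=(|y|^{-2}-1)\operatorname{Im}y$, we have $|y+i\beta|\ge1$. Hence $|y-i\beta|\le|y^2+1|\le|s|$. ∎

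A *gate* on $\{0,1\}^q$ has a target bit and at most two other bits as controls. It flips the target when all controls equal $1$. The next lemma is known, see [7]. We include a proof by Bennett's recursion [2].

**LEMMA 1.3.** *Let $\mathcal L$ be in PSPACE. From a word $\alpha$ one can compute in polynomial time an integer $m$ in unary and a sequence of gates, with composition $\sigma$, such that the first bit of $\sigma^{2^m}(0,\dots,0)$ is $1$ if and only if $\alpha\in\mathcal L$.*

*Proof.* Encode the configurations of a machine for $\mathcal L$ on input $\alpha$ by $\ell$ bits, so that the initial one is zero and the first bit signals acceptance. Let $S$ be the successor map, with halting configurations fixed. We want the first bit of $S^{2^\ell}(0)$.

Take $\ell$-bit registers $I,O,W_1,\dots,W_\ell$, initially zero. Let $\Pi_0(R,R')$ be the instruction $R'\leftarrow R'\oplus S(R)$. Let $\Pi_j(R,R')$ be the program

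$$\Pi_{j-1}(R,W_j);\quad \Pi_{j-1}(W_j,R');\quad \Pi_{j-1}(R,W_j).$$

By induction, if $W_1,\dots,W_j$ are zero, this program adds $S^{2^j}(R)$ to $R'$ and restores them to zero. So $\Pi_\ell(I,O)$ gives the answer in the first bit of $O$, which we list first. It has $3^\ell$ instructions, and the instruction of a given rank is read from the ternary digits of that rank.

Add a counter of $m=2\ell$ bits. Let $\sigma$ execute the instruction designated by the counter, if there is one, and then increment the counter. This is a polynomially long sequence of operations, each adding to one bit a polynomial-time function of the other bits. Each is realized by gates which compute the function in scratch bits, add it to the target, and undo the computation. ∎

## 2. TRANSFER THEOREM

For $|\theta|=1$, $\theta\ne-1$, consider the circular arc

$$w(\rho)=\frac1{1+\theta\rho},\qquad \rho\in[0,\infty].$$

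It goes from $0$ to $1$ as $\rho$ decreases from $\infty$ to $0$. Let $F(w,X)$ be a system of $n$ polynomials in $w\in\mathbb C$ and $X\in\mathbb C^n$.

**DEFINITION: TAME PATH.** Let $b\ge2$. A continuous curve $X(\rho)$, $\rho\in[0,\infty]$, with $F(w(\rho),X(\rho))=0$ is a *$b$-tame path of $F$ over $\theta$* if

- $n\le b$, $\deg F\le b$, and the moduli of the coefficients of $F$ have sum at most $2^b$;
- $|1+\theta|\ge2^{-b}$;
- $\|X\|\le2^b$ and $|\det D_XF|\ge2^{-b}$ along the curve.

Suppose that $\deg F\le d$, where $2\le d\le b$, and that $X^\infty$ is a nonsingular zero of $F(0,\cdot)$. Put

$$G(w,Y)=D_XF(0,X^\infty)^{-1}F(w,X^\infty+Y).$$

For $\kappa=2^{-p}$, introduce variables $x_0,\dots,x_{n+1}$ related to $Y$ and $w$ by

$$x_j=1+\kappa Y_j\quad(1\le j\le n),\qquad x_{n+1}=1+\kappa w.$$

Let $g_0=x_0^2-1$ and $g_j=x_j^d-1$ for $j\ge1$. Define

$$f_0=g_0+\tfrac32Y_1,\qquad f_j=g_j+d\kappa(G_j-Y_j)\quad(1\le j\le n),\qquad f_{n+1}=\kappa^2(g_{n+1}-d\kappa). \tag{1}$$

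The system $f$ does not depend on $\theta$. We have $\deg f_j=\deg g_j$, except possibly when the coefficient of $Y_j^d$ in $G_j$ is $-\kappa^{d-1}/d$. This excludes at most $n$ values of $p$.

**TRANSFER THEOREM 2.1.** *There is a universal constant $c_0$ such that the following holds for $p\ge b^{c_0}$. Suppose that $F$ has a $b$-tame path over $\theta$ with $X(\infty)=X^\infty$ and $\operatorname{Re}(X_1(\rho)-X_1^\infty)\le1/2$ for all $\rho$. Then*

(1) *The path of (H) from $(1,\dots,1)$ is regular, and $\|\zeta_t\|$ and $C(h)$ are at most $\kappa^{-4}$.*

(2) *The coordinate $x_0$ of $\zeta_1$ is within $1/100$ of the principal square root of $1-\frac32(X_1(0)-X_1^\infty)$.*

*Proof.* The letter $M$ denotes various quantities of size $2^{b^{O(1)}}$, independent of $p$. Put

$$\rho=\frac{1-t}{t\kappa^2},\qquad A_t=(1-t)\theta+t\kappa^2,\qquad B_t=(1-t)\theta+t,\qquad \nu=\frac{(1-t)\theta}{B_t}.$$

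Write $w^*=w(\rho)=t\kappa^2/A_t$ and $Y^*=X(\rho)-X^\infty$. Lemma 1.2 gives

$$|A_t|\ge\kappa^2/M,\qquad |B_t|\ge1/M,\qquad |\nu|\le M\min(1,\kappa^2\rho).$$

The derivatives of $G$ of order at most two are bounded by $M$ within distance $1$ of $(w^*,Y^*)$. By Cramer's rule, $\|D_YG(w^*,Y^*)^{-1}\|\le M$. Moreover $|dw/d\rho|\le M(1+\rho)^{-2}$. We differentiate $G(w^*,Y^*)=0$ and integrate from $\rho=\infty$, where $w^*=0$, $Y^*=0$ and $D_YG=I$. This gives

$$\|Y^*\|+\|I-D_YG(w^*,Y^*)\|\le\frac M{1+\rho}.$$

Consequently, for every $t$,

$$|\nu|\,\|Y^*\|+|\nu|\,\|I-D_YG(w^*,Y^*)\|\le M\kappa^2. \tag{2}$$

Write $(1+\kappa Z)^d-1=d\kappa(Z+\kappa R(Z))$. The polynomial $R$ vanishes at $0$, and its coefficients are at most $2^d$. Divide the last component of $h_t$ by $d\kappa A_t$, and components $1,\dots,n$ by $d\kappa B_t$. They become

$$\Phi_t(w,Y)=\Bigl(w-w^*+\kappa R(w),\ \ G+\nu(Y-G)+\kappa R(Y)\Bigr),$$

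where $R$ acts on each coordinate. By (2), $\|\Phi_t(w^*,Y^*)\|\le M\kappa$, and $D\Phi_t(w^*,Y^*)$ is within $M\kappa$ of

$$\begin{pmatrix}1&0\\(1-\nu)\,\partial_wG&D_YG\end{pmatrix}.$$

The inverse of this matrix has norm at most $M$. If $c_0$ is large enough, Lemma 1.1 applies. It gives a continuous curve of zeros of $\Phi_t$, within $M\kappa$ of $(w^*,Y^*)$, on which $\|D\Phi_t^{-1}\|\le M$. The curve starts at $(0,0)$, since $\Phi_0(0,0)=0$.

Along this curve the remaining equation of $h_t$, divided by $B_t$, reads

$$x_0^2=1-\tfrac32(1-\nu)Y_1.$$

By (2), the right side is within $M\kappa$ of $1-\frac32Y_1^*$, whose real part is at least $1/4$. Its principal square root is therefore continuous, bounded away from zero, and equal to $1$ at $t=0$. This proves regularity and part (2). Undoing the scalings gives $\|\zeta_t\|\le M$ and $C(h)\le M\kappa^{-3}\le\kappa^{-4}$. ∎

## 3. CLOCK THEOREM

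We construct a single system in which one unknown runs very close to a half circle, for most values of $\theta$. It approximates the direction of $\theta$ by the rotations of Volder's CORDIC scheme [17]. Here the sense of each rotation is selected by analytic continuation.

**CLOCK THEOREM 3.1.** *Let $\mu\ge8$. In time polynomial in $\mu$ one can construct a system of degree at most four over $\mathbb Q(i)$, in $w$ and $2\mu+1$ unknowns, together with a zero over $\mathbb Q(i)$ at $w=0$, with the following property. There is a set $\Theta_\mu\ni1$ of measure at least $1-2^{-\mu}$ such that, for $\theta\in\Theta_\mu$:*

(1) *The given zero extends to a $\mu^{O(1)}$-tame path over $\theta$.*

(2) *The last unknown $u$ satisfies $u(\infty)=1$, $u(0)=-1$ and*

$$|u(\rho)-e^{i\psi(\rho)}|\le2^{9-\mu},$$

*where $\psi:[0,\infty]\to[0,\pi]$ is continuous, $\psi(\infty)=0$ and $\psi(0)=\pi$.*

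*Proof.* Put

$$\Delta=2^{-2\mu^2},\qquad \varepsilon=\Delta^4,\qquad \lambda_k=\min(\tfrac12,2^{6-k}),\qquad a_1=1+i\,2^{-\mu^2-2}.$$

The unknowns are $y_1,a_2,y_2,\dots,y_\mu,a_{\mu+1},u$. For $1\le k\le\mu$ we impose

$$\varepsilon^kw\,a_k(y_k^2+1)+(1-w)y_k=0,\qquad a_{k+1}=a_k(1+\lambda_ky_k), \tag{3}$$

and finally

$$(1-w-i\varepsilon^{\mu+1}w\,a_{\mu+1})\,u=1-w+i\varepsilon^{\mu+1}w\,a_{\mu+1}. \tag{4}$$

At $w=0$ we start from $y_k=0$, $a_k=a_1$, $u=1$. The Jacobian matrix is triangular.

*The set $\Theta_\mu$.* Let $\mathcal A$ be the set of numbers $a_1\prod_{j<k}(1\pm i\lambda_j)$, for $1\le k\le\mu$ and all choices of signs. It has fewer than $2^\mu$ elements. Define $\Theta_\mu$ by

$$|1+\theta|\ge\Delta,\qquad |\sin\arg(\theta/a)|\ge\Delta\quad\text{for all }a\in\mathcal A.$$

Each condition removes a set of measure at most $\Delta$, and $2^\mu\Delta\le2^{-\mu}$.

An element of $\mathcal A$ has the form $a=a_1a'$, with $a'\in2^{-\mu^2}\mathbb Z[i]$ and $1\le|a'|\le3$. Whether or not $a'$ is real, it follows that $|\operatorname{Im}a|\ge2^{-\mu^2-2}$. Since $|a|\le4$, we have $1\in\Theta_\mu$.

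*The ideal rotations.* Fix $\theta\in\Theta_\mu$ and define

$$a_1^*=a_1,\qquad \beta_k=\operatorname{sign}\operatorname{Im}(\theta/a_k^*),\qquad a_{k+1}^*=a_k^*(1+i\beta_k\lambda_k).$$

The angles $\eta_k=|\arg(\theta/a_k^*)|$ satisfy $\eta_{k+1}=|\eta_k-\arctan\lambda_k|$. Since $\pi<7\arctan\frac12$, we get $\eta_7\le\arctan\lambda_6$. The inequality $\arctan\lambda_{k-1}\le2\arctan\lambda_k$ then gives $\eta_{k+1}\le\arctan\lambda_k$ for all $k\ge6$. In particular,

$$\eta_{\mu+1}\le2^{6-\mu}. \tag{5}$$

*The equations (3).* We construct continuous solutions with $|y_k|\le1$, by induction on $k$. The products $\prod(1\pm\lambda_j)$ then give $2^{-8}\le|a_k|\le2^5$. We prove at the same time that

$$|a_k/a_k^*-1|\le2^8(k-1)\Delta^2\qquad\text{for }\rho\le\varepsilon^{k-1/2}. \tag{6}$$

This holds for $k=1$. It implies that the arguments of $a_k$ and $a_k^*$ differ by at most $\Delta/2$ in that range.

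Since $1-w=\theta\rho w$, the equation for $y_k$ is

$$y_k^2+s_ky_k+1=0,\qquad s_k=\frac{\theta\rho}{\varepsilon^ka_k}.$$

There are two cases.

- If $\rho\ge\varepsilon^{k-1/2}$, then $|s_k|\ge2^{-5}\Delta^{-2}\ge4$.
- If $0<\rho\le\varepsilon^{k-1/2}$, then (6) gives $\beta_k\sin\arg s_k\ge\Delta/2$.

Thus $s_k\notin[-2,2]$ for $\rho>0$. We take $y_k=y(s_k)$ as in Lemma 1.2. It extends continuously to $\rho=0$ with the value $i\beta_k$. For $\rho\le\varepsilon^{k+1/2}$ we have $|y_k-i\beta_k|\le|s_k|\le2^8\Delta^2$. Hence $(1+\lambda_ky_k)/(1+i\beta_k\lambda_k)$ is within $2^7\Delta^2$ of $1$, which proves (6) for $k+1$.

The square of the diagonal Jacobian entry for $y_k$ is the discriminant

$$w^2(\theta\rho-2\varepsilon^ka_k)(\theta\rho+2\varepsilon^ka_k).$$

In both cases above, each of the last two factors has modulus at least $\frac\Delta2\max(\rho,2\varepsilon^k|a_k|)$. Since $|w|\ge1/(1+\rho)$, the entry has modulus at least $2^{-9}\Delta\varepsilon^k$. The diagonal entry for $a_{k+1}$ is $1$.

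*The equation (4).* Put $r=\varepsilon^{\mu+1}a_{\mu+1}/(\theta\rho)$ and $\psi=2\arctan|r|$. Then

$$u=\frac{1+ir}{1-ir},\qquad e^{i\psi}=\frac{1+i|r|}{1-i|r|}.$$

If $\rho\ge\varepsilon^{\mu+1/2}$, then $|r|\le2^5\Delta^2$. Otherwise (5) and (6) give $|\arg r|\le2^{7-\mu}$. In both cases

$$\bigl|r-|r|\bigr|\le2^{7-\mu}\sqrt{1+|r|^2},\qquad\text{and hence}\qquad |1-ir|\ge\tfrac12\sqrt{1+|r|^2}.$$

It follows that

$$|u-e^{i\psi}|=\frac{2\bigl|r-|r|\bigr|}{|1-ir|\sqrt{1+|r|^2}}\le2^{9-\mu}.$$

The limits $r\to0$ and $r\to\infty$ give the stated values at the endpoints. The diagonal entry for $u$ is $\theta\rho w(1-ir)$, which has modulus at least $2^{-10}\varepsilon^{\mu+1}$. All unknowns are bounded by constants and the determinant is at least $2^{-O(\mu^4)}$ in modulus. The path is therefore tame. ∎

## 4. PSPACE THEOREM

Let $\sigma$ be the composition of $T\ge2$ gates on $q$ bits. We represent the bits $0$ and $1$ by the numbers $1$ and $-1$. If gate $k$ has target $j(k)$ and set of controls $I_k$, put

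$$c_k(v)=\prod_{l\in I_k}\frac{1-v_l}2.$$

For $v\in\{\pm1\}^q$, this equals $1$ if the gate acts and $0$ otherwise.

**THEOREM 4.1.** *Given the gates and integers $m,\mu_0$ in unary, one can compute in polynomial time an integer $\mu\ge\mu_0$, a system $F(w,X)$ of degree at most two, and a point $X^\infty$, both over $\mathbb Q(i)$, such that for every $\theta\in\Theta_\mu$:*

(1) *$F$ has a $b$-tame path over $\theta$ starting at $X^\infty$, with $b$ polynomial in $T,q,m,\mu_0$.*

(2) *The first $q$ unknowns $v_1,\dots,v_q$ start at $1$, have moduli at most $1.01$, and end within $1/100$ of $\sigma^{2^m}(1,\dots,1)$.*

*Proof.* Put $\delta=10^{-4}T^{-2}$. Take the least $\mu\ge\max(8,\mu_0)$ such that $2^{m+11-\mu}\le\delta^3$. We add equations to the system of Theorem 3.1.

*Squaring.* By $m+1$ successive squarings, each with a new unknown, we obtain $z=u^{2^{m+1}}$. Put $\varphi=2^{m+1}\psi$ and $z^*=e^{i\varphi}$. Then $|z-z^*|\le\delta^3$, and $\varphi$ goes continuously from $0$ to $2\pi\cdot2^m$.

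*One pulse for each gate.* For $1\le k\le T$ add an unknown $e_k$ and the equation

$$D_k(z)\,e_k+2i\delta(1-z)=0,\qquad D_k(z)=i(1+z)-(k-i\delta)(1-z). \tag{7}$$

Write $e_k(z)$ for its solution, so that $e_k(1)=0$. During each turn of $z^*$, the number $\tau=-\cot(\varphi/2)$ goes from $-\infty$ to $+\infty$. We have

$$D_k(z^*)=(1-z^*)(\tau-k+i\delta),\qquad 1+e_k(z^*)=\frac{\tau-k-i\delta}{\tau-k+i\delta}.$$

Since $|1-z^*|=2/\sqrt{1+\tau^2}$, we get $|D_k(z^*)|\ge2\delta/(k+2)\ge\delta/T$. Hence $|D_k(z)|\ge\delta/(2T)$, and

$$|e_k(z)-e_k(z^*)|=\frac{4\delta|z-z^*|}{|D_k(z)D_k(z^*)|}\le\delta.$$

As $\tau$ increases, $1+e_k(z^*)$ turns once around the unit circle. Outside the *slot* $|\tau-k|<1/2$, its argument is within $4\delta$ of a multiple of $2\pi$. Changing this argument by at most $4\delta$, we obtain a continuous $2\pi$-periodic function $E_k(\varphi)$ of modulus $1$, which equals $1$ outside the slot and turns once inside it. Then

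$$|e_k(z)-(E_k(\varphi)-1)|\le5\delta. \tag{8}$$

*The bits.* Add unknowns $v_1,\dots,v_q$, starting at $1$, with the equations

$$v_j^2=1+\sum_{k:\,j(k)=j}e_k\,c_k(v),\qquad 1\le j\le q. \tag{9}$$

First replace $e_k$ by $E_k(\varphi)-1$. The resulting ideal system has a continuous solution $v^*(\varphi)$, $\varphi\ge0$, described as follows. It starts at $(1,\dots,1)$ and is constant outside the slots. In slot $k$, the coordinates other than $j(k)$ keep their values $\pm1$, so $c_k(v^*)$ is constant. If $c_k(v^*)=0$, the target does not move. If $c_k(v^*)=1$, the target is multiplied by a continuous square root of $E_k$, and so changes sign. Thus each turn applies $\sigma$, and

$$v^*(2\pi\cdot2^m)=\sigma^{2^m}(1,\dots,1).$$

At $v^*$, the Jacobian matrix of the ideal system is $2\operatorname{diag}(v^*)$ plus a matrix with at most two nonzero entries, each of modulus at most $1$. Since $|v_j^*|=1$, its least singular value is at least $2-\sqrt2$.

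By (8), passing from the ideal system to (9) changes the value and the Jacobian matrix at $v^*$ by at most $5T\delta$. The second derivative of (9) with respect to $v$ has norm at most $2+\frac14\sum|e_k|\le3$. Lemma 1.1 therefore applies, with $M=3$, to the curve $v^*(\varphi(\rho))$. It gives a continuous solution of (9) starting at $(1,\dots,1)$, within $30T\delta<1/100$ of this curve, and with inverse Jacobian of norm at most $6$.

*Conclusion.* The Jacobian matrix of the whole system is block triangular, and we have bounded the determinant of each diagonal block from below. So the path is tame.

The equations have degree at most four. We reduce them to degree at most two by introducing new unknowns for products of two variables. The new equations have the identity as their Jacobian matrix with respect to the new unknowns. By the Schur complement formula, the determinant along the path is unchanged. ∎

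*Proof of PSPACE Theorem 0.1.* Apply Theorem 4.1 to the gates of Lemma 1.3, with $\mu_0=|\alpha|$. Then apply Theorem 2.1, with $d=2$ and a polynomially large $p$ for which all the $f_j$ have degree two. The system (1) is computable in polynomial time.

We have $X_1=v_1$, $X_1^\infty=1$ and $\operatorname{Re}(v_1-1)\le0.01$. At the end of the path, $1-\frac32(v_1-1)$ is within $0.02$ of $4$ if $\alpha\in\mathcal L$, and within $0.02$ of $1$ otherwise. This proves (1) and (2), with $B=4p$ and $\Theta=\Theta_\mu$. Since $1\in\Theta$, it also proves hardness.

It remains to solve the promise problem in polynomial space. For quadratic systems, $\gamma(h)\le\frac12C(h)\max_t\|D^2h_t\|$. From $f$ and $B$ we can therefore compute integers $\Gamma\ge\max(1,\gamma(h))$ and $V\ge C(h)L(h)$ with polynomially many digits.

Divide $[0,1]$ into $24\Gamma V$ equal intervals. On each, perform one Newton step and round the result with error at most $1/(48\Gamma)$. Suppose that the current error is at most $1/(12\Gamma)$. Then the distance to the next point of the path is at most $1/(8\Gamma)$. By the N-γ-theorem the new error is at most

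$$\frac1{16\Gamma}+\frac1{48\Gamma}=\frac1{12\Gamma}.$$

The last iterate distinguishes the two alternatives. Only a counter and the current iterate need to be kept from one step to the next. ∎

## 5. BLACK-BOX THEOREMS

We encode an inner product modulo two in the winding number of a polynomial. The passage from communication lower bounds to algebraic queries follows an idea of Aaronson and Wigderson [1]. Since our evaluations are exact complex numbers, we add a small Gaussian term to limit what each of them reveals.

Let $m\ge5$ and $N=2^{m-2}$. Let $\omega_1,\dots,\omega_N$ be the roots of $z^N=-1$. The normalized Fejér kernel

$$\Lambda(e^{i\varphi})=\left(\frac{\sin(N\varphi/2)}{N\sin(\varphi/2)}\right)^2$$

is a nonnegative trigonometric polynomial of degree $N-1$. It satisfies $\sum_j\Lambda(z/\omega_j)=1$, and $\Lambda(\omega_l/\omega_j)=0$ for $l\ne j$. For $r,s\in\{0,1\}^N$ put

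$$U(z)=\frac13\sum_{j=1}^N(r_j+s_j)\,\Lambda(z/\omega_j),$$

$$P(z)=z^N\bigl(1+(z^N-1)U(z)\bigr)+\eta\sum_{j=0}^{2^m-1}\xi_jz^j,\qquad \eta=\frac{10^{-5}}N. \tag{10}$$

The $\xi_j$ are independent standard complex Gaussian variables. Thus $P$ is a polynomial of degree less than $2^m$. We call it *admissible* if $\eta\sum|\xi_j|\le0.01$. By Markov's inequality this has probability at least $0.99$.

**LEMMA 5.1.** *If $P$ is admissible, then $|P(1)-1|\le0.01$ and $0.11\le|P|\le1.01$ on the unit circle. The winding number of $P$ along that circle is congruent to $\sum r_js_j$ modulo $2$.*

*Proof.* Put $P_0=1-U+Uz^N$. On the circle $0\le U\le2/3$, so $|P_0|\le1$. For $z=\omega_je^{i\chi/N}$ with $|\chi|\le\pi$, we have

$$|P_0|^2=(1-2U)^2+4U(1-U)\sin^2\frac\chi2\ \ge\ \max\Bigl((1-2U)^2,\ \sin^2\frac\chi2\Bigr).$$

At $\chi=0$ we have $|1-2U|\ge1/3$. Bernstein's inequality, applied to $U-1/3$, gives $|dU/d\chi|\le1/3$. Hence $|P_0|\ge1/6$ for $|\chi|\le1/4$. Elsewhere $|P_0|\ge\sin\frac18>0.12$.

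Since $\operatorname{Im}P_0=-U\sin\chi$, the curve $P_0$ can meet the negative real axis only at the points $\omega_j$. It does so exactly when $r_j=s_j=1$, and then transversally. Finally, $N$ is even, and the last term of (10) is too small to change the winding number. ∎

A *measurement* is the value of a linear form on the coefficients of $P$.

**LEMMA 5.2.** *There is $c>0$ such that the following holds for large $m$. If $r,s$ are independent and uniform, an adaptive randomized algorithm making $Q\le c\,2^m/m$ measurements finds $\sum r_js_j \bmod 2$ with probability at most $0.6$.*

*Proof.* We may fix the random choices of the algorithm. By the Gram–Schmidt process, we may assume that its successive linear forms $\ell_1,\dots,\ell_Q$ are orthonormal.

The coefficient vector of $P$ is $A(r)+B(s)+\eta\xi$, where $\|A(r)\|,\|B(s)\|\le2$ by Parseval's identity. Given $r$, $s$ and the previous answers, the $j$th answer is

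$$\ell_j(A(r))+\ell_j(B(s))+\eta Z_j,$$

with $Z_j$ standard complex Gaussian.

Two players who know $r$ and $s$ respectively can simulate this. Each announces one of the first two terms, rounded with error at most $\eta/(100Q)$. This takes $O(m)$ bits. They draw $Z_j$ from a common random source.

Translating a standard complex Gaussian law by $a$ changes it by at most $|a|$ in total variation. So the law of the simulated sequence of answers is within $0.02$ of the true one, and the players exchange $O(Qm)$ bits.

By the theorem of Chor and Goldreich [5], see also [12], a protocol whose output is determined by $k$ exchanged bits finds the inner product modulo two of uniform $r,s\in\{0,1\}^N$ with probability at most $\frac12+2^{k-N/2}$. By averaging, this also holds with a common random source. The lemma follows when $c$ is small. ∎

Writing exponents in base two, we obtain a unique multilinear polynomial $\widehat P(z_1,\dots,z_m)$ such that

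$$\widehat P(z,z^2,z^4,\dots,z^{2^{m-1}})=P(z).$$

Any value of $\widehat P$, or of one of its derivatives, is a measurement.

**LEMMA 5.3.** *If $P$ is admissible, $|z|=1$ and $z_k=z^{2^{k-1}}(1+\epsilon_k)$, then*

$$|\widehat P(z_1,\dots,z_m)|\le1.01\exp\Bigl(2m\sum_k|\epsilon_k|\Bigr).$$

*Proof.* Let $T_k$ be the operator which keeps the monomials whose exponent has $k$th binary digit $1$. The value to be bounded is $\bigl(\prod_k(I+\epsilon_kT_k)P\bigr)(z)$.

The multiplier of $T_k$ is the indicator function of an interval in $\mathbb Z/2^k\mathbb Z$. Its Fourier coefficient of index $l$ is $1/2$ for $l=0$, and has modulus at most $1/(2|l|)$ for $0<|l|\le2^{k-1}$. So $T_kP$ is a combination of rotations of $P$, with coefficients whose moduli have sum at most $k+1\le2m$. Hence $T_k$ has norm at most $2m$ for the supremum norm on the circle. ∎

*Proof of Black-Box Theorem 0.2.* The variables are $x_0,\dots,x_m,y$, and we write $z_k=2^{k-m}x_k$. For admissible $P$, let $h_t$ have the components

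$$2^m\bigl((1-t)(z_0-1)+it(z_0+1)\bigr),$$

$$2^{m-k}(z_k-z_{k-1}^2)\quad(1\le k\le m),\qquad y^2-\widehat P(z_1,\dots,z_m).$$

This has the form (H) with $\theta=1$. We start from $z_k=1$ and $y=y_0$, the principal square root of $P(1)$.

Along the path $z_0=(1-t-it)/(1-t+it)$. So $z_1=z_0^2$ turns once around the unit circle, and $y$ is a continuous square root of $P(z_1)$. By Lemma 5.1 the path is regular and ends with

$$y=(-1)^{\sum r_js_j}\,y_0.$$

A point within $1/4$ of $\zeta_1$ determines this sign. The starting point costs one measurement, and so does each evaluation. Since $0.99\cdot\frac23>0.6$, Lemma 5.2 shows that following the path takes $\Omega(2^m/m)$ evaluations.

We now estimate $K(h)$. On the ball of radius $1/m$ about $\zeta_t$, Lemma 5.3 applies with $\sum|\epsilon_k|\le2/m$. Thus the last component of $h_t$ is $O(1)$ there. The other components have derivatives of bounded norm and vanish at the center. Hence $\|h_t\|=O(1)$ on the ball. Cauchy's inequality and polarization give

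$$\|D^kh_t(\zeta_t)\|/k!=O\bigl((em)^k\bigr),$$

uniformly in $k$.

The block of $Dh_t(\zeta_t)$ for $x_0,\dots,x_m$ is lower bidiagonal. Its diagonal is $(1-t+it,1,\dots,1)$, and its subdiagonal entries have modulus $1$. Its inverse has norm $O(m)$. The last row of $Dh_t(\zeta_t)$ has norm $O(m)$, and its diagonal entry satisfies $|2y|\ge0.6$. Therefore

$$C(h)=O(m^2),\qquad \gamma(h)=O(m^4),\qquad L(h)\le2^{m+2},$$

and $K(h)=O(m^62^m)$. Choose the largest $m$ for which this bound is at most $K$. For large $K$ we have $m+2\le\log_2K$, and part (1) follows.

For part (2), interpolation on coordinate lines gives a Jacobian matrix from $O(m^2)$ evaluations. After $O(K)$ Newton steps, the error is at most $(3-\sqrt7)/(4\gamma(h))$. The term $y^2$ gives $\gamma(h)\ge1/(2|y|)\ge0.49$, so this error is less than $1/4$. ∎

*Proof of Black-Box Theorem 0.3.* Take the system of Theorem 3.1 with $\mu=2m+19$. Add the equations

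$$z_1=u^2,\qquad z_k=z_{k-1}^2\quad(2\le k\le m),\qquad y^2=\widehat P(z_1,\dots,z_m).$$

Call the resulting system $F$. It has $5m+40$ unknowns, and we list $y$ first.

The moduli of the coefficients of an admissible $P$ have sum at most $2^{m+1}$. For $\theta\in\Theta_\mu$ we therefore have

$$|P(u^2)-P(e^{2i\psi})|\le2^{m+1}\cdot2^{m+11-\mu}<0.01.$$

Thus $P(u^2)$ is a closed curve of modulus between $0.1$ and $1.02$, with the same winding number as $P$. Consequently $F$ has an $m^{O(1)}$-tame path on which $y$ goes from $y_0$ to $(-1)^{\sum r_js_j}y_0$, and $\operatorname{Re}(y-y_0)\le1/2$.

Apply Theorem 2.1 with $d=m$ and with $p$ depending only on $m$. No variable occurs in $F$ to a power above two, so $\deg f_j=\deg g_j$ for all $j$. The coordinate $x_0$ of $\zeta_1$ is within $1/10$ of $1$ or of $2$, according to the parity of $\sum r_js_j$.

The point $X^\infty$ and the matrix $D_XF(0,X^\infty)$ are determined by $m+1$ measurements. After these, each evaluation of the system (1) costs one measurement. Lemma 5.2 completes the proof. ∎

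## 6. MISCELLANEOUS

6.1. *The Newton Homotopy.* PSPACE-hardness also holds for the homotopy $f(x)-(1-t)f(x^0)$, whose path is the trajectory of the continuous Newton method. With $F$ as in Theorem 4.1, take $f(w,X)=(w-1,F(w,X))$ and $x^0=(0,X^\infty)$. The homotopy is $(w-t,F(w,X))$. Its path is the tame path over $\theta=1$, and the final value of $v_1$ gives the answer.

6.2. *Certificates.* A posteriori methods such as [9] certify that a computed zero is the endpoint of a given path. By Theorem 0.1, unless NP = PSPACE, no such method has certificates of polynomial size, checkable in polynomial time, for all quadratic homotopies satisfying the promise of that theorem.

6.3. *Scope of the Results.* The paths of Theorem 0.1 have exponentially large bounds on their condition numbers, and we do not claim that their endpoints are well conditioned. The starting zero is prescribed, so there is no conflict with the average case results [4, 11].

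The exponent one in Theorem 0.2 refers to the product $\gamma(h)C(h)L(h)$. It is unchanged if $L(h)$ is taken to be the length of $t\mapsto h_t$ for the Euclidean norm of the coefficients, since that length is also $O(2^m)$ in our examples. We have not determined the optimal exponent for the normalized condition length of [14].
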